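# A short proof of the limit theorems for estimators of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorems of Kubilius and Melichov on estimators of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process. One estimate of a Gaussian Laplace transform yields both the strong consistency and the asymptotic normality of the quadratic estimators. The increment ratio statistic needs only a variance computation. We also determine a variance left undefined in the original statement and correct the limit of the linearized increment ratio estimator.

## 1 Introduction

Before a stochastic differential equation (SDE) driven by a fractional Brownian motion (fBm) can be fitted to data, its Hurst index and diffusion coefficient have to be estimated. Kubilius and Melichov [11] compared several estimators on the fractional Gompertz diffusion process

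$$
X_t=x_0+\int_0^t(\alpha X_s-\beta X_s\ln X_s)\,ds+\sigma\int_0^tX_s\,dB^H_s,\qquad x_0>0,\quad \sigma\ne0. \tag{1}
$$

Here $B^H$ is an fBm with index $H\in(1/2,1)$, and the last integral is a pathwise Riemann–Stieltjes integral. A solution has positive continuous paths of bounded $p$-variation for some $p<2$.

The proof in [11] expands the increments of the explicit solution by means of the Love–Young inequality. It then treats each of four Hurst index estimators with different imported results.

- The first estimator is handled as in [14], with a bivariate central limit theorem for quadratic variations [3, 6, 9].
- The second is covered by a theorem of [12]. That theorem rests on a concentration inequality obtained in [5] by Malliavin calculus.
- The third needs an almost sure rate for quadratic variations and the multiscale central limit theorem of [4].
- The fourth needs the strong law of [2] and a variant of a perturbation lemma from that paper.

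We use none of these results. Apart from textbook probability, we quote only the Hölder continuity of $B^H$ and the change of variables rules for the integral. One Taylor expansion replaces the increments of $X$ by those of $B^H$, with a uniform error that is negligible on the scale $n^{-1/2}$. The first three estimators then reduce to a single Gaussian quadratic form, whose Laplace transform gives every limit needed. For the fourth we use weak convergence of an empirical measure, so no perturbation inequality is required.

The ingredients have a history. Diagonalization of Gaussian quadratic variations is classical [10, 9, 3]. The closest treatment known to us is that of Viitasaari [15], who bounds eigenvalues by row sums, as we do. He then uses Gaussian concentration for strong laws, and the fourth moment theorem or Lindeberg's theorem for normal limits. The union bound over blocks comes from [12]. The increment expansion appears in [14, 11], and the substitution $Y=\ln X$ is mentioned in [11] for drift estimation. Almost sure convergence of empirical laws of small increments belongs to the theory of Azaïs and Wschebor [1]; see also [4]. The limit of the increment ratio statistic was computed in [2], and related statistics are studied in [13]. For a Malliavin calculus approach to equations with additive noise, see [8]. Our contribution is the short common route to all the assertions.

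One assertion of [11], the consistency of the fourth estimator, is false as printed. We find its true limit and prove consistency of the estimator that it approximates (see Remark 2).

Section 2 defines the estimators and states the theorems. Section 3 contains the Gaussian estimates, and Section 4 the expansion of the increments. The theorems are proved in Section 5. The Appendix solves equation (1).

## 2 Estimators

Fix $T>0$ and put $t^N_k=kT/N$. For a function $f$ write

$$
\Delta^{(1)}f(t^N_k)=f(t^N_k)-f(t^N_{k-1}),\qquad
\Delta^{(2)}f(t^N_k)=f(t^N_{k+1})-2f(t^N_k)+f(t^N_{k-1}).
$$

We consider the solution on $[0,2T]$, because one summand of $\widehat H^{(2)}_n$ below involves $X(T+T/n)$.

### 2.1 Hurst index estimators

Let $k_n=n^2$, $m_n=nk_n$, and

$$
V^{(i)}_{N,T}=\sum_{k=1}^{N-i+1}\Big(\frac{\Delta^{(i)}X(t^N_k)}{X(t^N_{k-1})}\Big)^2,\qquad
W_{n,k}=\sum_{j:\,|j-kk_n|<k_n}\big(\Delta^{(2)}X(t^{m_n}_j)\big)^2 .
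$$

Take positive integers $r_1,\dots,r_\ell$, not all equal. Put $y_j=\ln r_j-\ell^{-1}\sum_i\ln r_i$ and $z_j=y_j/\sum_iy_i^2$. Let $\psi(x,y)=|x+y|/(|x|+|y|)$, with $\psi(0,0)=1$, and

$$
R_n=\frac1{n^4-2}\sum_{k=1}^{n^4-2}\psi\big(\Delta^{(2)}X(t^{n^4}_k),\Delta^{(2)}X(t^{n^4}_{k+1})\big).
$$

The estimators of [11] are

$$
\begin{aligned}
\widehat H^{(1)}_n&=\frac12-\frac1{2\ln2}\ln\frac{V^{(2)}_{2n,T}}{V^{(2)}_{n,T}},&
\widehat H^{(2)}_n&=\frac12+\frac1{2\ln k_n}\ln\Big(\frac2n\sum_{k=2}^n\frac{(\Delta^{(2)}X(t^n_k))^2}{W_{n,k-1}}\Big),\\
\widehat H^{(3)}_n&=-\frac12\sum_{j=1}^\ell z_j\ln\frac{V^{(2)}_{r_jn,T}}{r_jn-1},&
\widehat H^{(4)}_n&=\frac{R_n-0.5174}{0.1468}.
\end{aligned}
$$

To describe the limits, let $c=4-4^H$ and $(e_0,e_1,e_2)=(1,-2,1)$. For positive integers $a,b$ define

$$
\rho_{a,b}(x)=-\frac1{2c(ab)^H}\sum_{i,j=0}^2e_ie_j|x-ai+bj|^{2H},\qquad
\Gamma(a,b)=\frac2{ab}\sum_{s=0}^{a-1}\sum_{j\in\mathbb Z}\rho_{a,b}^2(aj+bs).
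$$

Put $\sigma^2(H)=\Gamma(1,1)$ and $\sigma_{1,2}(H)=\Gamma(1,2)$. Since $\rho_{2,2}(2x)=\rho_{1,1}(x)$, we have $\Gamma(2,2)=\sigma^2(H)/2$. Finally, for $0<H<1$ let

$$
\varrho=\rho_{1,1}(1)=-2+\frac{9-9^H}{2(4-4^H)},\qquad
\tau=\sqrt{\frac{1+\varrho}{1-\varrho}},\qquad
\Lambda(H)=\frac2\pi\arctan\tau+\frac\tau\pi\ln(1+\tau^{-2}).
$$

**Theorem 1.** *Let $X$ solve (1), with $1/2<H<1$.*

*(i) $\widehat H^{(j)}_n\to H$ a.s. for $j=1,2,3$, and*

$$
\begin{aligned}
2\ln2\,\sqrt n\,(\widehat H^{(1)}_n-H)&\xrightarrow{d}\mathcal N\big(0,\tfrac32\sigma^2(H)-2\sigma_{1,2}(H)\big),\\
2\sqrt n\,\ln\tfrac nT\,(\widehat H^{(2)}_n-H)&\xrightarrow{d}\mathcal N\big(0,\tfrac14\sigma^2(H)\big),\\
\sqrt n\,(\widehat H^{(3)}_n-H)&\xrightarrow{d}\mathcal N\Big(0,\tfrac14\sum_{i,j=1}^\ell z_iz_j\Gamma(r_i,r_j)\Big).
\end{aligned}
$$

*(ii) $R_n\to\Lambda(H)$ a.s. The function $\Lambda$ is continuous and strictly increasing on $(0,1)$. Hence, almost surely, $\Lambda^{-1}(R_n)$ is defined for large $n$, and*

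$$
\Lambda^{-1}(R_n)\to H,\qquad \widehat H^{(4)}_n\to\frac{\Lambda(H)-0.5174}{0.1468}.
$$

*The last limit equals $H$ for only finitely many $H\in(1/2,1)$.*

**Remark 2.** This is Theorem 1 of [11] (we refer to the arXiv version), with two amendments.

(a) The first and third variances are those of [11], whose $\rho_2(a,b)$ equals $\sqrt{ab}\,\Gamma(a,b)$. The second variance is called $\sigma_H^2$ there but is not defined. In [12] that symbol means $\sigma^2(H)$. The correct value is $\sigma^2(H)/4$, because $\ln k_n=2\ln n$.

(b) It is stated in [11] that $\widehat H^{(4)}_n\to H$. The argument given there concerns $R_n\to\Lambda(H)$, and ends by substituting an affine approximation of $\Lambda$ taken from [2]. This leaves a bias: as $H\downarrow1/2$, the limit of $\widehat H^{(4)}_n$ tends to about $0.482$.

### 2.2 Diffusion coefficient estimators

Given an estimator $\widehat H_n$ of $H$, put

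$$
\widehat\sigma^2_{1,n}=\frac{n^{2\widehat H_n-1}}{T^{2\widehat H_n}}V^{(1)}_{n,T},\qquad
\widehat\sigma^2_{2,n}=\frac{n^{2\widehat H_n-1}V^{(2)}_{n,T}}{T^{2\widehat H_n}(4-4^{\widehat H_n})},\qquad
\widehat\sigma^2_{3,n}=\frac{\sum_{k=1}^n(\Delta^{(1)}X(t^n_k))^2}{(T/n)^{2\widehat H_n}\sum_{k=1}^nX^2(t^n_{k-1})}.
$$

The second theorem of [11] follows from the same lemmas.

**Theorem 3.** *Let $X$ solve (1), with $1/2<H<1$. If $(\widehat H_n-H)\ln n\to0$ a.s., then $\widehat\sigma^2_{i,n}\to\sigma^2$ a.s. for $i=1,2,3$. If $(\widehat H_n-H)\sqrt n\ln n\to0$ a.s., then*

$$
\sqrt n\,(\widehat\sigma^2_{2,n}-\sigma^2)\xrightarrow{d}\mathcal N\big(0,\sigma^4\sigma^2(H)\big).
$$

## 3 Preliminaries

We write $\xi_n=O_\omega(a_n)$ if, almost surely, $|\xi_n|\le Ca_n$ for all large $n$, with a finite random $C$. All such bounds are uniform in any other indices present. This includes the point from which they hold.

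### 3.1 Gaussian quadratic forms

Call a centered Gaussian vector $(G_1,\dots,G_m)$ *$K$-bounded* if $\mathbf EG_k^2=1$ and $\sum_l|\mathbf EG_kG_l|\le K$ for every $k$.

**Lemma 4.** *(a) Let $G$ be $K$-bounded, and let $S=\sum_kw_k(G_k^2-1)$ with $|w_k|\le w\le1/(4K)$. Then*

$$
\mathbf ES^2=2\sum_{k,l}w_kw_l(\mathbf EG_kG_l)^2,\qquad
\big|\ln\mathbf Ee^S-\tfrac12\mathbf ES^2\big|\le2Kw\,\mathbf ES^2 .
$$

*(b) Let $(G_{N,1},\dots,G_{N,N})$, $N\ge1$, be $K_N$-bounded vectors on one probability space. Then, uniformly over intervals of integers $I\subset\{1,\dots,N\}$,*

$$
\sum_{k\in I}(G_{N,k}^2-1)=O_\omega\big(\sqrt{|I|K_N}\,\ln N\big).
$$

*Proof.* (a) The covariance matrix $\Sigma$ of $G$ is symmetric with absolute row sums at most $K$, so its operator norm is at most $K$. The eigenvalues $\lambda_j$ of $A=\Sigma^{1/2}\operatorname{diag}(w_k)\Sigma^{1/2}$ therefore satisfy $|\lambda_j|\le Kw\le1/4$.

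Diagonalizing $A$ shows that $S$ has the law of $\sum_j\lambda_j(\zeta_j^2-1)$, with independent standard normal $\zeta_j$. Hence $\mathbf ES^2=2\sum\lambda_j^2=2\operatorname{tr}A^2$, which is the first formula, and

$$
\ln\mathbf Ee^S=\sum_j\big(-\lambda_j-\tfrac12\ln(1-2\lambda_j)\big).
$$

By the power series of the logarithm, the $j$th term differs from $\lambda_j^2$ by at most $4|\lambda_j|^3\le4Kw\lambda_j^2$. Summing gives the inequality.

(b) Fix $I$, and put $m=|I|$ and $K=\min(K_N,m)$. The subvector indexed by $I$ is $K$-bounded. Apply (a) to it with all weights equal to $w=1/(4\sqrt{mK})$, or all equal to $-w$. Then $Kw\le1/4$ and $\mathbf ES^2\le2w^2mK=1/8$, so $\mathbf Ee^S\le e^{1/8}<2$. By Markov's inequality, $\mathbf P(S>4\ln N)\le2N^{-4}$. There are at most $2N^2$ choices of $I$ and the sign, so the Borel–Cantelli lemma applies. ∎

### 3.2 Second order increments of fBm

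The process $B^H$ is centered Gaussian, with $B^H_0=0$ and $\mathbf E(B^H_t-B^H_s)^2=|t-s|^{2H}$. By Kolmogorov's criterion, its paths are a.s. Hölder continuous of every order $\kappa<H$ on $[0,2T]$. Put

$$
Z_{N,k}=\frac{\Delta^{(2)}B^H(t^N_k)}{\sqrt c\,(T/N)^H},\qquad Q_N=\frac1N\sum_{k=1}^N(Z_{N,k}^2-1).
$$

If $\sum u_i=\sum v_j=0$, then the covariance of $\sum u_iB^H_{s_i}$ and $\sum v_jB^H_{t_j}$ is $-\frac12\sum u_iv_j|s_i-t_j|^{2H}$. This gives

$$
\mathbf EZ_{an,k+1}Z_{bn,l+1}=\rho_{a,b}(bk-al). \tag{2}
$$

In particular, $\mathbf EZ_{N,k}^2=\rho_{1,1}(0)=1$. The function $\rho_{a,b}$ is a multiple of a fourth order difference of $|x|^{2H}$. By the mean value theorem it is $O(|x|^{2H-4})$ at infinity, so

$$
\sum_{x\in\mathbb Z}|\rho_{a,b}(x)|<\infty. \tag{3}
$$

**Proposition 5.** *Uniformly over intervals of integers $I\subset\{1,\dots,N\}$,*

$$
\sum_{k\in I}(Z_{N,k}^2-1)=O_\omega\big(\sqrt{|I|}\,\ln N\big). \tag{4}
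$$

*In particular, $Z_{N,k}^2=O_\omega(\ln N)$ and $Q_N=O_\omega(N^{-1/2}\ln N)$. Moreover, for any positive integers $r_1,\dots,r_\ell$ and real $v_1,\dots,v_\ell$,*

$$
S_n:=\sqrt n\sum_jv_jQ_{r_jn}\xrightarrow{d}\mathcal N\Big(0,\sum_{i,j}v_iv_j\Gamma(r_i,r_j)\Big). \tag{5}
$$

*Proof.* By (2) and (3), the vector of all $Z_{r_jn,k}$, with $j\le\ell$ and $k\le r_jn$, is $K$-bounded for some $K$ independent of $n$. The case $\ell=r_1=1$ and Lemma 4(b) give (4).

The weights in $S_n$ are $O(n^{-1/2})$. So for each fixed real $t$, Lemma 4(a) gives

$$
\ln\mathbf Ee^{tS_n}=\tfrac12t^2\,\mathbf ES_n^2\,\big(1+O(n^{-1/2})\big).
$$

Pointwise convergence of Laplace transforms on $\mathbb R$ to that of a normal law implies convergence in distribution. It therefore suffices to show that

$$
n\,\mathbf EQ_{an}Q_{bn}=\frac2{abn}\sum_{k=0}^{an-1}\sum_{l=0}^{bn-1}\rho_{a,b}^2(bk-al)\longrightarrow\Gamma(a,b).
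$$

Write $k=s+au$ with $0\le s<a$ and $0\le u<n$, and put $j=bu-l$. Then $bk-al=aj+bs$. Each pair $(s,j)$ occurs at most $n$ times and at least $n-|j|$ times. The limit follows from (3) and dominated convergence. ∎

## 4 Increments of the Gompertz diffusion process

By the chain rule (see the Appendix), $Y=\ln X$ satisfies

$$
Y_t=\ln x_0+\int_0^t(\alpha-\beta Y_s)\,ds+\sigma B^H_t. \tag{6}
$$

Fix $\gamma\in(1/2,H)$ for the rest of the paper, and put

$$
U_{N,k}=\frac{\Delta^{(2)}X(t^N_k)}{\sigma\sqrt c\,(T/N)^HX(t^N_{k-1})}.
$$

**Lemma 6.** *Uniformly in $1\le k\le N$ and in $s,t\in[0,2T]$ with $|t-s|\le T/N$,*

$$
\frac{X_t}{X_s}=1+O_\omega(N^{-\gamma}),\qquad
\frac{\Delta^{(1)}X(t^N_k)}{X(t^N_{k-1})}=\sigma\Delta^{(1)}B^H(t^N_k)+O_\omega(N^{-1}), \tag{7}
$$

$$
U_{N,k}=Z_{N,k}+O_\omega(N^{-\gamma}),\qquad U_{N,k}^2=Z_{N,k}^2+O_\omega(N^{-\gamma}). \tag{8}
$$

*Proof.* Choose $\kappa<H$ with $2\kappa-H>\gamma$, and let $h=T/N$. By (6), $Y-\sigma B^H$ is Lipschitz, so $Y$ is $\kappa$-Hölder. Thus

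$$
X_t/X_s=e^{Y_t-Y_s}=1+(Y_t-Y_s)+O_\omega(h^{2\kappa}),\qquad |t-s|\le2h.
$$

Since $\kappa>\gamma>1/2$, this gives (7). Applying the same expansion twice, with $s=t^N_{k-1}$, and then using (6), we get

$$
\frac{\Delta^{(2)}X(t^N_k)}{X_s}=\Delta^{(2)}Y(t^N_k)+O_\omega(h^{2\kappa})
=\sigma\Delta^{(2)}B^H(t^N_k)-\beta\int_s^{s+h}(Y_{u+h}-Y_u)\,du+O_\omega(h^{2\kappa}).
$$

The integral is $O_\omega(h^{1+\kappa})$, so $U_{N,k}-Z_{N,k}=O_\omega(h^{2\kappa-H})$. Together with $Z_{N,k}^2=O_\omega(\ln N)$, this proves (8). ∎

## 5 Proofs of the main theorems

### 5.1 Proof of Theorem 1

By (8), $N^{-1}\sum_{k=1}^NU_{N,k}^2=1+Q_N+O_\omega(N^{-\gamma})$. Each summand is $O_\omega(\ln N)$, and $Q_N^2=O_\omega(N^{-1}\ln^2N)$. Hence, for $J=\{1,\dots,N-1\}$ and for $J=\{2,\dots,N\}$,

$$
\ln\Big(\frac1N\sum_{k\in J}U_{N,k}^2\Big)=Q_N+O_\omega(N^{-\gamma}). \tag{9}
$$

**1. The estimators $\widehat H^{(1)}_n$ and $\widehat H^{(3)}_n$.** By (9),

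$$
\ln V^{(2)}_{N,T}=\ln(\sigma^2cT^{2H})+(1-2H)\ln N+Q_N+O_\omega(N^{-\gamma}). \tag{10}
$$

Substitute this into the definitions. Using $\sum z_j=0$, $\sum z_j\ln r_j=1$ and $\ln(N-1)=\ln N+O(1/N)$, we obtain

$$
2\ln2\,(\widehat H^{(1)}_n-H)=Q_n-Q_{2n}+O_\omega(n^{-\gamma}),\qquad
\widehat H^{(3)}_n-H=-\frac12\sum_jz_jQ_{r_jn}+O_\omega(n^{-\gamma}). \tag{11}
$$

**2. The estimator $\widehat H^{(2)}_n$.** For $2\le k\le n$, the sum $W_{n,k-1}$ runs over an interval $I\subset\{1,\dots,m_n\}$ of $2k_n-1$ indices. By (4) and (8), uniformly in $k$,

$$
\frac1{2k_n}\sum_{j\in I}U_{m_n,j}^2=1+O_\omega(n^{-1}\ln n+n^{-3\gamma})=1+O_\omega(n^{-\gamma}).
$$

For $j\in I$ we have $|t^{m_n}_{j-1}-t^n_{k-1}|\le T/n$. Hence, by (7),

$$
W_{n,k-1}=2k_n\,\sigma^2c\,(T/m_n)^{2H}X^2(t^n_{k-1})\big(1+O_\omega(n^{-\gamma})\big).
$$

Since $(\Delta^{(2)}X(t^n_k))^2=\sigma^2c\,(T/n)^{2H}X^2(t^n_{k-1})U_{n,k}^2$, it follows that

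$$
\frac2n\sum_{k=2}^n\frac{(\Delta^{(2)}X(t^n_k))^2}{W_{n,k-1}}=k_n^{2H-1}\big(1+O_\omega(n^{-\gamma})\big)\frac1n\sum_{k=2}^nU_{n,k}^2 .
$$

Taking logarithms and using (9) gives

$$
4\ln n\,(\widehat H^{(2)}_n-H)=Q_n+O_\omega(n^{-\gamma}). \tag{12}
$$

Now $Q_N\to0$ a.s., so (11) and (12) give strong consistency. Since $\gamma>1/2$, the remainders still tend to zero a.s. after multiplication by $\sqrt n$. The three normal limits follow from (5) and Slutsky's lemma. This proves (i).

**3. The statistic $R_n$.** Let $N=n^4$. Let $\mu_n$ be the empirical distribution of the pairs

$$
\Big(U_{N,k},\ U_{N,k+1}\frac{X(t^N_k)}{X(t^N_{k-1})}\Big),\qquad 1\le k\le N-2.
$$

The function $\psi$ is unchanged when both arguments are multiplied by the same nonzero number, so $R_n=\int\psi\,d\mu_n$. By Lemma 6 and $Z_{N,k}^2=O_\omega(\ln N)$, these pairs differ from $(Z_{N,k},Z_{N,k+1})$ by an amount that a.s. tends to zero uniformly in $k$. The latter pairs all have the same law $\mu$: centered Gaussian, with unit variances and correlation $\varrho$.

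Fix $\theta\in\mathbb R^2$ and put $\eta_k=\theta_1Z_{N,k}+\theta_2Z_{N,k+1}$. By (2) and (3), $\mathbf E\eta_k\eta_l=g(k-l)$ for an absolutely summable $g$ independent of $N$. As $|g(j)|\le g(0)$,

$$
\big|\operatorname{Cov}(e^{i\eta_k},e^{i\eta_l})\big|=e^{-g(0)}\big|e^{g(k-l)}-1\big|\le|g(k-l)|.
$$

Thus $(N-2)^{-1}\sum_ke^{i\eta_k}$ has mean $\widehat\mu(\theta)$ and variance $O(n^{-4})$, which is summable. Consequently the characteristic functions satisfy $\widehat\mu_n(\theta)\to\widehat\mu(\theta)$ a.s.

By Fubini's theorem, almost surely this convergence holds for Lebesgue almost every $\theta$. Fourier inversion and dominated convergence then give $\int f\,d\mu_n\to\int f\,d\mu$ for all $f\in C_c^\infty(\mathbb R^2)$. So $\mu_n\to\mu$ weakly, almost surely. Since $\psi$ is bounded and continuous away from the origin, $R_n\to\int\psi\,d\mu$ a.s.

**4. The function $\Lambda$.** We have $|x|+|y|=\max(|x+y|,|x-y|)$. Under $\mu$, the variables $x+y$ and $x-y$ are independent, with variances $2(1+\varrho)$ and $2(1-\varrho)$. Their ratio is therefore $\tau$ times a standard Cauchy variable, and

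$$
\int\psi\,d\mu=\frac2\pi\int_0^\infty\frac{\min(1,\tau u)}{1+u^2}\,du=\Lambda(H).
$$

The integral is strictly increasing in $\tau$, hence in $\varrho$. Also, $2(\varrho+2)$ is the slope of the chord of the strictly convex function $x^{\log_23}$ between $4^H$ and $4$. So $\varrho$ increases strictly on $(0,1)$, from $-2/3$ to $-2+\frac98\log_23<0$. Hence $\Lambda$ is continuous and strictly increasing, and both limits in (ii) follow.

Finally, the singularity of $\varrho$ at $H=1$ is removable, so $\Lambda$ is analytic in a neighborhood of $[1/2,1]$. Moreover,

$$
\Lambda(1/2)=\frac13+\frac{\ln4}{\pi\sqrt3}=0.588\ldots\ne0.5908=0.5174+\frac{0.1468}2 .
$$

Therefore $\Lambda(H)-0.5174-0.1468H$ has only finitely many zeros in $[1/2,1]$. ∎

### 5.2 Proof of Theorem 3

Let $\widetilde\sigma^2_{i,n}$ denote $\widehat\sigma^2_{i,n}$ with $H$ in place of $\widehat H_n$. Under either hypothesis,

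$$
\widehat\sigma^2_{i,n}/\widetilde\sigma^2_{i,n}=1+O_\omega\big(|\widehat H_n-H|\ln n\big),
$$

so it suffices to treat $\widetilde\sigma^2_{i,n}$. By (10), $\widetilde\sigma^2_{2,n}=\sigma^2(1+Q_n+O_\omega(n^{-\gamma}))$. Proposition 5 gives both assertions for $i=2$.

For $i=1,3$ put

$$
G_{n,k}=(n/T)^H\Delta^{(1)}B^H(t^n_k),\qquad u_{n,k}=(n/T)^H\frac{\Delta^{(1)}X(t^n_k)}{\sigma X(t^n_{k-1})}.
$$

The correlation of $G_{n,k}$ and $G_{n,k+j}$ is half a second difference of $|j|^{2H}$, and so is $O((1+|j|)^{2H-2})$. Lemma 4(b) applies with $K_n=O(n^{2H-1})$ and gives

$$
\max_{m\le n}\Big|\frac1n\sum_{k\le m}G_{n,k}^2-\frac mn\Big|=O_\omega(n^{H-1}\ln n)\to0.
$$

By (7), $u_{n,k}-G_{n,k}=O_\omega(n^{H-1})$. By the triangle inequality in $\mathbb R^m$, the maximum also tends to zero with $u_{n,k}$ in place of $G_{n,k}$. Hence, almost surely, the measures $\nu_n=\frac Tn\sum_{k=1}^nu_{n,k}^2\delta_{t^n_{k-1}}$ converge weakly to Lebesgue measure on $[0,T]$. As $X$ is continuous and positive,

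$$
\widetilde\sigma^2_{1,n}=\sigma^2\frac{\nu_n([0,T])}T\to\sigma^2,\qquad
\widetilde\sigma^2_{3,n}=\sigma^2\frac{\int X^2\,d\nu_n}{\frac Tn\sum_{k=1}^nX^2(t^n_{k-1})}\to\sigma^2\qquad\text{a.s.}\quad ∎
$$

### 5.3 Convergence rates of the Hurst index estimators

By (11), (12) and Proposition 5, $\widehat H^{(j)}_n-H=O_\omega(n^{-1/2}\ln n)$ for $j=1,2,3$. Each of these estimators therefore satisfies the first hypothesis of Theorem 3.

## Appendix: the solution of the SDE

We use two standard rules [7]. Let $f,g,h$ be continuous functions of bounded $p$-variation, with $1\le p<2$. Let $\varphi$ be of class $C^2$ on an open interval containing the range of $f$. Then

$$
\varphi(f_t)-\varphi(f_0)=\int_0^t\varphi'(f_s)\,df_s,\qquad
\int_0^tf_s\,d\Big(\int_0^sg_u\,dh_u\Big)=\int_0^tf_sg_s\,dh_s .
$$

Almost every path of $B^H$ has bounded $p$-variation for all $p>1/H$, so the rules apply pathwise. With $\varphi=\ln$ they turn (1) into (6), and with $\varphi=\exp$ they turn (6) into (1).

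Equation (6) is a linear ordinary differential equation for $Y-\sigma B^H$ with a continuous forcing term. It has exactly one solution on $[0,\infty)$, and $Y-\sigma B^H$ is of class $C^1$. Thus $X=e^Y$ is the unique solution of (1) on every bounded interval.

Requiring positivity loses nothing. Before its first zero any solution must coincide with $e^Y$, which is bounded away from zero on bounded intervals.

## References

1. J.-M. Azaïs, M. Wschebor, Almost sure oscillation of certain random processes, *Bernoulli* 2 (1996), 257–270.
2. J.-M. Bardet, D. Surgailis, Measuring the roughness of random paths by increment ratios, *Bernoulli* 17 (2011), 749–780.
3. A. Bégyn, Asymptotic expansion and central limit theorem for quadratic variations of Gaussian processes, *Bernoulli* 13 (2007), 712–753.
4. C. Berzin, A. Latour, J. R. León, *Inference on the Hurst Parameter and the Variance of Diffusions Driven by Fractional Brownian Motion*, Lecture Notes in Statistics 216, Springer, 2014.
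5. J.-C. Breton, I. Nourdin, G. Peccati, Exact confidence intervals for the Hurst parameter of a fractional Brownian motion, *Electron. J. Stat.* 3 (2009), 416–425.
6. J.-F. Coeurjolly, Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths, *Stat. Inference Stoch. Process.* 4 (2001), 199–227.
7. R. M. Dudley, R. Norvaiša, *Concrete Functional Calculus*, Springer, 2011.
8. J. Gairing, P. Imkeller, R. Shevchenko, C. A. Tudor, Hurst index estimation in stochastic differential equations driven by fractional Brownian motion, arXiv:1903.02364.
9. J. Istas, G. Lang, Quadratic variations and estimation of the local Hölder index of a Gaussian process, *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997), 407–436.
10. R. Klein, E. Giné, On quadratic variation of processes with Gaussian increments, *Ann. Probab.* 3 (1975), 716–721.
11. K. Kubilius, D. Melichov, On comparison of the estimators of the Hurst index and the diffusion coefficient of the fractional Gompertz diffusion process, *Nonlinear Anal. Model. Control* 21 (2016), 861–882; arXiv:1607.03166.
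12. K. Kubilius, V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion, arXiv:1507.07180.
13. K. Kubilius, V. Skorniakov, A short note on a class of statistics for estimation of the Hurst index of fractional Brownian motion, arXiv:1607.08202.
14. K. Kubilius, V. Skorniakov, D. Melichov, Estimation of parameters of SDE driven by fractional Brownian motion with polynomial drift, arXiv:1501.06850.
15. L. Viitasaari, Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences, arXiv:1502.01370.
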